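# Tempering a Diffusion Model is as Hard as Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many score evaluations are needed to change the temperature of a diffusion model. Given the scores of $p$ at all noise levels, sampling from $p$ is easy. Much work has gone into sampling instead from $p^\gamma$, from products of models, and from the target of classifier-free guidance. We prove that each of these tasks takes exponentially many evaluations in the dimension $d$, for every algorithm, even with exact scores and unlimited computation. For tempering the bound is tight. If importance resampling needs about $C$ draws from $p$, then the worst-case number of score evaluations lies between $\Omega(C/d)$ and $O(dC)$. Over all $p$ in our class it is $\exp(\Theta(|\gamma-1|d))$, up to polynomial factors. The main tool is an anti-correlation bound for spans of product vectors, which holds however ill-conditioned the vectors are.

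## 1 Introduction

A trained diffusion model is often asked to generate from a distribution other than the one it learned. Given models $p_1,\dots,p_k$, the usual target is

$$\pi(x)\;\propto\;p_1(x)^{\gamma_1}\cdots p_k(x)^{\gamma_k}.\tag{1}$$

One factor gives tempering. Exponents $(1,1)$ give a product of experts. Exponents $(\gamma,1-\gamma)$ give the distribution that motivates classifier-free guidance (Ho and Salimans, 2022). Targets of this form also arise when posteriors from separate observations are merged (Geffner et al., 2023).

The score of $\pi$ is a linear combination of known scores. A diffusion sampler, however, needs the scores of the *noised* versions of $\pi$, and these are not the corresponding combinations of noised scores (Du et al., 2023). Proposed repairs add MCMC steps (Du et al., 2023; Geffner et al., 2023) or weighted particles (Skreta et al., 2025). They become exact as the number of steps or particles grows, but no general efficiency guarantee is known. In contrast, sampling from a single model takes polynomially many score evaluations under minimal assumptions (Chen et al., 2023).

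There is always a brute-force method: draw many samples from $p$ and select one according to its likelihood. This ignores almost everything that the scores know. Scores describe the distribution at every scale, and can be evaluated far from any typical sample. Can a better sampler use this information? We show that in the worst case it cannot.

1. We prove that importance resampling is optimal for tempering, up to polynomial factors in $d$ (Theorem 2). This holds for raising and for lowering the temperature. With polynomially many evaluations, the exponent can be moved by $O(\log d/d)$ and no further.

2. We deduce that every nontrivial target (1) with positive total exponent requires $e^{\Omega(d)}$ evaluations (Corollary 3).

3. We obtain these bounds from a stronger oracle model, which also covers exact likelihoods, discrete diffusion models and any-order autoregressive models (Theorem 1).

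4. To handle exact real answers, we show that a randomly restricted character is almost orthogonal to any fixed span of few product vectors (Lemma 5).

## 2 Preliminaries

Algorithms may be randomized and adaptive, and may perform arbitrary measurable computations on real numbers. Their cost is the worst-case number of oracle calls. Error means total variation distance.

### 2.1 Diffusion Models

For a distribution $\mu$ on $\{0,1\}^d$ and a known $\sigma>0$, let

$$p=\mu*\mathcal N(0,\sigma^2I),\qquad p_t=p*\mathcal N(0,tI).$$

A *score evaluation* returns $\nabla\log p_t(x)$ exactly, for any chosen $x\in\mathbb R^d$ and $t\ge0$. Variance-preserving and flow-matching parametrizations give equivalent oracles. With $v=\sigma^2+t$, we have

$$\nabla\log p_t(x)=\frac{\mathbb E[z\mid x]-x}{v},\qquad \nabla^2\log p_t(x)=\frac{\operatorname{Cov}(z\mid x)}{v^2}-\frac Iv .\tag{2}$$

Our results allow $\sigma^2\asymp1/\log d$. The data then have second moment $O(d)$, and all scores are $O(d\log^2d)$-Lipschitz.

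### 2.2 Product Queries

A *product vector* is a function on $\{0,1\}^d$ of the form $w(z)=\prod_iw_i(z_i)$. A *product query* specifies a real product vector $w$ and receives

$$\langle w,\mu\rangle=\sum_zw(z)\mu(z).$$

The Gaussian kernel factors over coordinates, so $p_t(x)$ and each $\partial_ip_t(x)$ are product queries. A score evaluation therefore costs at most $d+1$ product queries. The probability of any partial assignment is also a product query, as is the likelihood of a string after independent corruption of its coordinates.

### 2.3 Coverage and Resampling

Write $\mu_\gamma=\mu^\gamma/\sum_z\mu(z)^\gamma$. For a given $\gamma$ and $C\ge1$, we call $\mu$ *$C$-covered* if

$$\mu_\gamma\{z:\mu_\gamma(z)>C\mu(z)\}\le1/100 .$$

Thus $C$ is the envelope constant for approximate rejection sampling. The following standard variant (Rubin, 1987) does not need the normalizing constant.

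> **Algorithm 1: importance resampling.**
> 1. Draw $M=\lceil20C\rceil$ independent samples $z^1,\dots,z^M$ from $\mu$, one coordinate at a time, and record each $\mu(z^j)$.
> 2. Return $z^j$ with probability proportional to $\mu(z^j)^{\gamma-1}$.

It uses $dM$ product queries and has error at most $0.06$ on $C$-covered inputs (Appendix C).

## 3 What Exact Scores Give Away

An exponential lower bound may look routine. Two examples show why the usual arguments do not give one.

### 3.1 Example 1: A Needle in a Haystack

Let $\mu=(1-\delta)\,\mathrm{Unif}+\delta\,\mathbf 1_{z^*}$ with $\delta=2^{-d/4}$. Then $\mu_2$ is concentrated on $z^*$, and finding $z^*$ by sampling takes about $2^{d/4}$ draws. But by (2), the score at the center $x=(\frac12,\dots,\frac12)$ is $\delta(z^*-x)/\sigma^2$. Its signs spell out $z^*$, so one evaluation suffices.

An inexact oracle could hide this needle. The resulting lower bound would then reflect score error, and would leave open whether an accurate enough model can be tempered.

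### 3.2 Example 2: Linear Sketches

One could try to prove a lower bound against all linear measurements of $\mu$. For $\gamma\le2$, no such bound exists. Sketches for $\ell_\gamma$ sampling return an approximate sample from $\mu_\gamma$ using $\mathrm{poly}(d)$ linear measurements (Monemizadeh and Woodruff, 2010).

A proof must therefore use the product form of the queries. Yet an algorithm with exact answers knows $\langle v,\mu\rangle$ for every $v$ in the *span* of its queries. By subtracting nearly equal queries, it reaches directions that are far from every product vector. We need to control the whole span.

## 4 Resampling is Optimal

Fix $\Gamma\ge2$. All constants below depend only on $\Gamma$, and $c>0$ is sufficiently small.

**Theorem 1 (product queries).** *Let $\gamma\in[1/\Gamma,\Gamma]$ and $1/c\le C\le\exp(c|\gamma-1|d)$. Any algorithm that samples $\mu_\gamma$ with error at most $2/3$, for every $C$-covered $\mu$ on $\{0,1\}^d$, makes at least $cC$ product queries.*

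**Theorem 2 (tempering a diffusion model).** *Let $\gamma$ and $C$ be as above, and let $\sigma^2\le c/\log d$. Consider sampling $\pi\propto p^\gamma$, where $p=\mu*\mathcal N(0,\sigma^2I)$ and $\mu$ is $C$-covered.*

- *Error $1/2$ requires $\Omega(C/d)$ exact score evaluations.*
- *Error $1/10$ is attained with $O(dC)$ score evaluations.*

*Without the coverage promise, the complexity is $\exp(\Theta(|\gamma-1|d))$ up to polynomial factors in $d$.*

**Corollary 3 (all compositions).** *Fix nonzero exponents $\gamma_1,\dots,\gamma_k$ with positive sum, other than $k=1$, $\gamma_1=1$. Sampling (1) with error $1/2$ requires $e^{\Omega(d)}$ exact score evaluations, for models as in Section 2.1 with $\sigma^2\asymp1/\log d$. The constants depend on the exponents.*

The hard distribution has $K\asymp C$ clusters of comparable mass. One of them has a different entropy from the rest, and carries almost all of $\mu_\gamma$. Each cluster has its own random key. We show that a cluster's type is invisible to an algorithm that has not learned a constant fraction of a key's worth of information about it. One query reveals only enough information to open $O(1)$ clusters.

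### 4.1 Hiding from a Span of Product Vectors

Let $\zeta=e^{2\pi i/3}$, and let $\omega$ be uniform on $\{1,\zeta,\zeta^2\}$. For $\theta\in(0,\frac12]$ and a matrix $X$ with singular values $s_j(X)$, define

$$W(X)=\sum_js_j(X)^\theta .$$

For matrices $X_0,X_1$ of the same shape, write $X_{\rm row}=(X_0\;\;X_1)$ and $X_{\rm col}=\binom{X_0}{X_1}$.

**Lemma 4.** *For each $\theta\in(0,\frac12]$ there is $\varepsilon\in(0,\frac12]$, with $1/\varepsilon$ an integer, such that for all complex matrices $X_0,X_1$ of any common shape,*

$$(1-\varepsilon)\,\mathbb E\,W(X_0+\omega X_1)+\varepsilon\,\frac{W(X_0)+W(X_1)}2\;\le\;\Big(1-\frac\varepsilon4\Big)\frac{W(X_{\rm row})+W(X_{\rm col})}2 .$$

The proof is in Appendix A. Roughly, either adding the two matrices with a random phase loses a fixed fraction of $W$, or they are so nearly orthogonal that keeping only one of them does.

With this $\varepsilon$, define a random product vector $\varphi=\varphi_1\otimes\dots\otimes\varphi_n$ with independent factors

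$$\varphi_i=\begin{cases}(1,\omega)&\text{with probability }1-\varepsilon,\\ (1,0)\text{ or }(0,1)&\text{with probability }\varepsilon/2\text{ each.}\end{cases}$$

**Lemma 5.** *Let $V$ be spanned by $q$ real product vectors on $\{0,1\}^n$. Let $P_V$ be the orthogonal projection onto $V$, extended to complex vectors. Then*

$$\mathbb E\,\|P_V\varphi\|^\theta\le q^2(1-\varepsilon/4)^n .$$

*Proof.* For $v:\{0,1\}^n\to\mathbb C$ and $B\subseteq[n]$, let $v_B$ be $v$ arranged as a matrix, with rows indexed by the coordinates in $B$ and columns by the others. Let $\Psi(v)$ be the average of $W(v_B)$ over all $B$. For $n=0$ this is $|v|^\theta$.

Contract the last coordinate, setting $v'=\varphi_n(0)v(\cdot,0)+\varphi_n(1)v(\cdot,1)$. For $B\subseteq[n-1]$, put $X_b=v(\cdot,b)_B$. Up to reordering rows and columns,

$$v_B=X_{\rm row},\qquad v_{B\cup\{n\}}=X_{\rm col},\qquad v'_B=\varphi_n(0)X_0+\varphi_n(1)X_1 .$$

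Averaging Lemma 4 over $B$ gives $\mathbb E\,\Psi(v')\le(1-\varepsilon/4)\Psi(v)$. Contracting all $n$ coordinates gives

$$\mathbb E\,\Big|\sum_xv(x)\varphi(x)\Big|^\theta\le(1-\varepsilon/4)^n\,\Psi(v).$$

If $v\in V$ is a unit vector, then every $v_B$ has rank at most $q$ and singular values at most $1$. Hence $\Psi(v)\le q$. Finally, for a real orthonormal basis $(v_j)$ of $V$, we have $\|P_V\varphi\|^\theta\le\sum_j|\sum_xv_j(x)\varphi(x)|^\theta$. The sum has at most $q$ terms. ∎

The coefficients that express $v$ in terms of the product vectors never appear. This is why conditioning plays no role.

### 4.2 The Hard Distributions

**Parameters.** Set $\theta=1/(20(3\Gamma+1))$ and take $\varepsilon$ from Lemma 4. Let $K=2^\ell$ be the largest power of two with $2^{\Gamma+2}K\le C$. Put

$$h=\Big\lceil\frac{2\Gamma\ell}{|\gamma-1|}\Big\rceil,\qquad m=20h,\qquad n=m/\varepsilon,\qquad\lambda=2^{-3\Gamma m}.$$

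Then

$$K\le2^{m/40},\qquad3^{h|\gamma-1|}\ge K^3 .\tag{3}$$

For small $c$, the hypotheses of Theorem 1 make $K$ as large as we wish, and give $\ell+n\le d$. We write $o(1)$ for terms that vanish as $K\to\infty$, uniformly in $\gamma$.

We work on $\ell+n$ coordinates. The others are made independent and uniform, which preserves coverage and gives an algorithm no further information. Write a point as $(j,x)$, where $j\in\{0,1\}^\ell$ names a cluster and $x\in\{0,1\}^n$.

**Keys.** A key $\kappa=(S,A,y)$ has three independent uniform parts: a subcube $S\subseteq\{0,1\}^n$ with exactly $m$ fixed coordinates, a matrix $A\in\mathbb F_3^{h\times n}$, and a vector $y\in\mathbb F_3^h$. It defines a broad profile and a sharp profile,

$$b(x)=\mathbf 1\{x\in S\},\qquad a(x)=3^h\,\mathbf 1\{x\in S,\ Ax=y\}.$$

**Lemma 6 (the profiles look alike without the key).** *If $V$ is a fixed span of $q\le K$ real product vectors on $\{0,1\}^n$, then*

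$$\Pr_\kappa\big[\|P_V(a-b)\|>\lambda2^{-m}\big]\le e^{-m/10}.$$

*Proof.* Expanding the constraint in characters gives

$$a(x)-b(x)=\sum_{u\in\mathbb F_3^h\setminus\{0\}}\zeta^{-u\cdot y}\,\mathbf 1\{x\in S\}\,\zeta^{(A^\top u)\cdot x}.$$

For each $u\ne0$, the vector $A^\top u$ is uniform on $\mathbb F_3^n$. Up to a scalar of modulus one, each summand is therefore distributed as $\varphi$ conditioned on having exactly $m$ factors in $\{(1,0),(0,1)\}$. This event has probability at least $1/(n+1)$, since $m$ is the mode of $\mathrm{Bin}(n,\varepsilon)$. Lemma 5 and subadditivity of $s\mapsto s^\theta$ give

$$\mathbb E\,\|P_V(a-b)\|^\theta\le3^h(n+1)q^2e^{-m/4}.$$

We have $(\lambda2^{-m})^{-\theta}=2^{m/20}$ and $q^2\le2^{m/20}$. By Markov's inequality, the probability is at most $(n+1)12^{m/20}e^{-m/4}$. This is at most $e^{-m/10}$ for large $m$. ∎

**The input.** If $\gamma>1$, call $a$ the *special* profile and $b$ the *ordinary* one. If $\gamma<1$, exchange these names. Draw independently a key $\kappa_j$ for each cluster, a uniform cluster $J$, and standard Gaussians $g(j,x)$. Let $s(j,\cdot)$ be the special profile of $\kappa_j$ if $j=J$, and its ordinary profile otherwise. Define

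$$f(j,x)=s(j,x)+\lambda\big(n+g(j,x)\big),\qquad\mu=f\Big/\sum f.\tag{4}$$

The Gaussian term is drawn once and is part of the distribution. The oracle is exact.

**Lemma 7.** *With probability $1-o(1)$, the function $f$ is positive, $\mu$ is $C$-covered, and $\mu_\gamma$ gives mass $1-o(1)$ to cluster $J$.*

*Proof.* Let $R=2^{n-m}$. The events $\{Ax=y\}$ are pairwise independent over $x\in S$. By Chebyshev's inequality, all $K$ sharp profiles have sum in $[R/2,3R/2]$, except with probability at most $4K3^h/R=o(1)$. Also $|g|<n$ everywhere with probability $1-o(1)$. Assume both events. Then $0<f-s<2n\lambda$, and $\sum f\le2KR$.

Let $Z$ be the support of $s$ in cluster $J$, and let $s_*\in\{1,3^h\}$ be the value of $s$ on $Z$. Put $F=s_*^\gamma|Z|$. For either sign of $\gamma-1$,

$$\sum f^\gamma\ge F\ge s_*^{\gamma-1}R/2\ge R/2 .$$

Each ordinary profile has sum of $\gamma$-th powers at most $2\cdot3^{-h|\gamma-1|}F$. Using $f^\gamma\le2^\Gamma(s^\gamma+(2n\lambda)^\gamma)$, $\lambda^\gamma\le2^{-3m}$ and (3), we get

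$$\mu_\gamma(Z^c)\le2^{\Gamma+1}K\big(3^{-h|\gamma-1|}+(2n)^\Gamma2^{-2m}\big)=o(1).$$

On $Z$ we have $s_*\le f\le2s_*$, so

$$\frac{\mu_\gamma}{\mu}=f^{\gamma-1}\frac{\sum f}{\sum f^\gamma}\le2^\Gamma s_*^{\gamma-1}\frac{2KR}{s_*^{\gamma-1}R/2}=2^{\Gamma+2}K\le C.\qquad∎$$

### 4.3 Proof of Theorem 1

Give the algorithm product queries to $f$. One extra query finds $\sum f$, after which it can simulate queries to $\mu$. Let $q$ be the total number of queries. We may assume $q\le K$. On answers that fit no valid input, let the algorithm stop after $q$ queries with an arbitrary output.

By Lemma 7, the output lies in cluster $J$ with probability at least $1/3-o(1)$. Fix the algorithm's random bits so that this remains true.

We compare two experiments. Under $\mathsf P_1$, the input is (4). Under $\mathsf P_0$, the variables $\kappa_j,J,g$ are drawn in the same way, but every cluster receives its ordinary profile.

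**Step 1: orthogonalize.** By skipping redundant queries and padding with point evaluations, assume that there are exactly $q$ linearly independent queries. Let $v_1,\dots,v_q$ be their Gram–Schmidt orthonormalization. The answers are equivalent to the sequence $Y=(Y_1,\dots,Y_q)$, where

$$Y_i=\lambda^{-1}\langle v_i,f-\lambda n\mathbf 1\rangle=\lambda^{-1}\langle v_i,s\rangle+\langle v_i,g\rangle .$$

Each $v_i$ is determined by $Y_{<i}$. Given $s$ and $Y_{<i}$, the component of $g$ orthogonal to $v_1,\dots,v_{i-1}$ remains standard Gaussian, by induction on $i$. Thus in both experiments,

$$Y_i\mid(\text{keys},J,Y_{<i})\;\sim\;\mathcal N\big(\lambda^{-1}\langle v_i,s\rangle,\,1\big).\tag{5}$$

**Step 2: few clusters are opened.** Work under $\mathsf P_0$. We always have $\|s\|^2\le K2^n9^h$. The keys are independent, and Gaussians maximize entropy for a given second moment. Hence (5) gives

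$$\sum_jI(\kappa_j;Y)\le I(\text{keys};Y)\le\frac q2\log\big(1+\lambda^{-2}K2^n9^h\big)\le c_1qm\tag{6}$$

for a constant $c_1\ge1$.

Each query is the tensor product of a function of $j$ and a product vector in $x$. Let $V$ be the span of these $q$ product vectors in $x$. It is a function of $Y$. Define the event that cluster $j$ is *opened*:

$$O_j=\big\{\|P_V(a_j-b_j)\|>\lambda2^{-m}\big\}.$$

If $\kappa_j$ and $Y$ were independent, Lemma 6 would bound its probability by $e^{-m/10}$. For any laws $P,Q$ and event $E$, data processing gives $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Therefore

$$\mathsf P_0(O_j)\le\frac{10}{m}\big(I(\kappa_j;Y)+\log2\big).$$

Under $\mathsf P_0$, the index $J$ is independent of the keys and of $Y$. Averaging over $j$ and using (6),

$$\mathsf P_0(O_J)\le10c_1q/K+o(1).\tag{7}$$

**Step 3: an unopened cluster has no visible effect.** Condition on the keys and on $J$. The vectors $s$ in the two experiments differ by $\psi=\pm\mathbf 1_J\otimes(a_J-b_J)$. Stop the interaction just before the first answer $Y_i$ for which

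$$\sum_{k\le i}\langle v_k,\psi\rangle^2>\lambda^24^{-m}.$$

Whether to stop is determined by $Y_{<i}$. By (5) and the chain rule, the two laws of the stopped transcript have KL divergence at most $4^{-m}/2$. By Pinsker's inequality, their total variation distance is at most $2^{-m}$.

Every $v_k$ lies in $\mathbb R^K\otimes V$, so $\sum_{k\le q}\langle v_k,\psi\rangle^2\le\|P_V(a_J-b_J)\|^2$. Stopping therefore implies $O_J$. For any event $E$ depending on the keys, $J$ and $Y$, the event "$E$ occurs or the interaction is stopped" is determined by the stopped transcript. Averaging over the keys and $J$,

$$\mathsf P_1(E)\le\mathsf P_0(E)+\mathsf P_0(O_J)+2^{-m}.\tag{8}$$

Let $E$ be the event that the output lies in cluster $J$. Then $\mathsf P_0(E)=1/K$. By (7) and (8), we get $1/3-o(1)\le10c_1q/K$. Hence $q\ge K/(40c_1)$ for large $K$. Since $K>2^{-\Gamma-3}C$, the theorem follows. ∎

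### 4.4 Back to Diffusion Models

Let $p_{\rm unif}=\mathrm{Unif}(\{0,1\}^d)*\mathcal N(0,\sigma^2I)$, and let $[x]$ be the vertex of the cube nearest to $x$. The next lemma is proved in Appendix B.

**Lemma 8.** *Let $\gamma,\alpha\in[1/\Gamma,\Gamma]$, $d\ge2$ and $\sigma^2\le c/\log d$. There are distributions $Q_z$ supported on $\{x:[x]=z\}$, not depending on $\mu$, such that $\pi\propto p^\gamma p_{\rm unif}^{\alpha-\gamma}$ is within $1/100$ of $\sum_z\mu_\gamma(z)Q_z$.*

*Proof of Theorem 2.* Take $\alpha=\gamma$. Rounding a sample from $\pi$ with error $1/2$ gives a sample from $\mu_\gamma$ with error below $2/3$. Each score evaluation costs $d+1$ product queries, so Theorem 1 gives the lower bound.

For the upper bound, Appendix C implements Algorithm 1 with $O(dC)$ score evaluations and error at most $0.09$. Given its output $z$, return a sample from $Q_z$.

It remains to see that every $\mu$ is $\exp(O(|\gamma-1|d))$-covered. For $\gamma>1$, we have $\sum\mu^\gamma\ge2^{-(\gamma-1)d}$, so $\mu_\gamma\le2^{(\gamma-1)d}\mu$. For $\gamma<1$, we have $\sum\mu^\gamma\ge1$. Put $\delta=(100\cdot2^d)^{-1/\gamma}$. The points with $\mu(z)<\delta$ have total $\mu_\gamma$-mass at most $1/100$, and all others satisfy $\mu_\gamma\le\delta^{\gamma-1}\mu$. ∎

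*Proof of Corollary 3.* Let $\alpha=\sum_i\gamma_i$. We first find a set $I$ of indices whose exponents have a sum $\gamma$ that is positive and different from $1$.

- If some positive exponent differs from $1$, take it alone.
- Otherwise, if two exponents equal $1$, take those two.
- Otherwise, one exponent equals $1$ and the others are negative. Take all of them.

Choose $\Gamma$ so that $\gamma,\alpha\in[1/\Gamma,\Gamma]$. Set $p_i=p$ for $i\in I$ and $p_i=p_{\rm unif}$ otherwise. Lemma 8 and Theorem 1 with $C=\exp(c|\gamma-1|d)$ finish the proof. ∎

## 5 Discussion and Related Works

### 5.1 Where the Cost Comes From

**Corrected samplers.** Du et al. (2023) showed that combining noised scores does not give the scores of a tempered or product distribution. Their MCMC corrections, the particle methods of Skreta et al. (2025), and the annealed Langevin samplers studied by Geffner et al. (2023) and Touron et al. (2026) all fit our oracle model. A polynomial guarantee for any such method must use an assumption beyond smoothness and score accuracy.

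**Other lower bounds.** Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ query bound for sampling $p$ itself from approximate scores. See arXiv:2612.31494 and arXiv:2612.27482 for later work on that problem. Gupta et al. (2024) and Moitra et al. (2026) prove that posterior sampling and quadratic tilting are hard under computational assumptions. Closest in message, Huang et al. (2025) show that coverage governs the cost of sharpening a language model, given an oracle that draws samples and reports their likelihoods. Our oracle is much stronger, as Example 1 shows. To our knowledge, no superpolynomial query bound for tempering with exact scores was known.

**Techniques.** Meyer et al. (2025) prove exponential lower bounds for linear algebra with Kronecker-structured queries, assuming that the queries are well conditioned. Lemma 5 is what lets us avoid such an assumption. For instance, with $\gamma=2$, (7) and (8) also show that estimating the Euclidean norm of a nonnegative tensor within a constant factor takes $e^{\Omega(d)}$ product queries.

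Several ingredients have precedents. Orthogonalizing adaptive queries against Gaussian noise is standard (e.g. Simchowitz et al., 2018). Anari et al. (2024) use random linear constraints against counting oracles. The potential $\Psi$ is a quantitative relative of rank under a random partition of the variables (Raz, 2009). Its decrease under random contractions is analogous to the measurement arguments of Brandão and Harrow (2013).

### 5.2 Open Questions and Limitations

Our bounds are worst-case over $C$-covered distributions. On structured models, corrected samplers can be far better than resampling, and it would be useful to identify which structure real models have. The hard distributions also contain an exponentially large random table, so our results do not address algorithms that inspect the weights of a small network.

The upper and lower bounds differ by a factor $O(d)$ for product queries and $O(d^2)$ for score evaluations. We have not determined the constant in the exponent $\Theta(|\gamma-1|d)$.

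## 6 Conclusion

Exact scores at every noise level suffice to sample efficiently from a distribution, but not from its powers or its products with other models. For tempering, no algorithm improves in the worst case on generating samples and selecting among them, beyond polynomial factors in the dimension. The obstruction is that independent noise on each coordinate exposes the data only through product vectors, and short linear combinations of these cannot detect where the entropy is unusual.

## A The Matrix Inequality

We prove Lemma 4. Write $X_\omega=X_0+\omega X_1$, where the subscript $\omega$ always denotes the random phase. Let $r_X(\tau)$ count the singular values of $X$ that exceed $\tau$. By scaling, one singular value at a time,

$$\int_0^\infty r_X(\tau)\,\theta\tau^{\theta-1}d\tau=W(X),\qquad\int_0^\infty\log\det(I+\tau^{-2}X^*X)\,\theta\tau^{\theta-1}d\tau=k_\theta W(X),\tag{9}$$

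where $0<k_\theta<\infty$. We prove an inequality at each scale $\tau$ and then integrate.

**The loss from a random phase.** Fix $\tau>0$ and put

$$G=I+\tau^{-2}X_{\rm col}^*X_{\rm col},\qquad T=\tau^{-2}G^{-1/2}X_0^*X_1G^{-1/2},\qquad H=\omega T+\bar\omega T^* .$$

Then

$$I\pm H=G^{-1/2}\big(I+\tau^{-2}(X_0\pm\omega X_1)^*(X_0\pm\omega X_1)\big)G^{-1/2}\succ0 .$$

So the eigenvalues of $H$ lie in $(-1,1)$, where $\log(1+x)\le x-x^2/4$. Since $\mathbb E\,\omega=\mathbb E\,\omega^2=0$, we have $\mathbb E\operatorname{tr}H=0$ and $\mathbb E\operatorname{tr}H^2=2\|T\|_F^2$. Hence

$$D(\tau):=\log\det G-\mathbb E\log\det(I+\tau^{-2}X_\omega^*X_\omega)=-\mathbb E\log\det(I+H)\ge\tfrac12\|T\|_F^2 .\tag{10}$$

By (9), the integral of $D$ against $\theta\tau^{\theta-1}d\tau$ is $k_\theta\big(W(X_{\rm col})-\mathbb E\,W(X_\omega)\big)$. In particular, this difference is nonnegative.

**A small loss forces near orthogonality.** Let $\Lambda=40^{1/\theta}$. Let $\Pi$ project onto the eigenspaces of $X_{\rm col}^*X_{\rm col}$ with eigenvalue at most $\Lambda^2\tau^2$. Put $U_b=X_b\Pi/\tau$ for $b=0,1$. The matrix $I-\Pi$ has rank $r_{X_{\rm col}}(\Lambda\tau)$, so

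$$r_{X_b}(2\tau)\le r_{U_b}(2)+r_{X_{\rm col}}(\Lambda\tau).\tag{11}$$

Next, write

$$\begin{pmatrix}U_0^*U_0&0\\0&U_1^*U_1\end{pmatrix}=(U_0\;\;U_1)^*(U_0\;\;U_1)-\begin{pmatrix}0&U_0^*U_1\\U_1^*U_0&0\end{pmatrix}.$$

The first matrix on the right has at most $r_{X_{\rm row}}(\tau)$ eigenvalues above $1$, because $(U_0\;\;U_1)=\tau^{-1}X_{\rm row}\operatorname{diag}(\Pi,\Pi)$. The second has eigenvalues $\pm s_j(U_0^*U_1)$, of which at most $\|U_0^*U_1\|_F^2/9$ are below $-3$. Weyl's inequality gives

$$r_{U_0}(2)+r_{U_1}(2)\le r_{X_{\rm row}}(\tau)+\tfrac19\|U_0^*U_1\|_F^2 .\tag{12}$$

Also $U_0^*U_1=\Pi G^{1/2}TG^{1/2}\Pi$ and $\|G^{1/2}\Pi\|_{\rm op}^2\le1+\Lambda^2$. Combining this with (10), (11) and (12),

$$r_{X_0}(2\tau)+r_{X_1}(2\tau)\le r_{X_{\rm row}}(\tau)+2r_{X_{\rm col}}(\Lambda\tau)+(1+\Lambda^2)^2D(\tau).$$

**Integrating over scales.** By (9), with $k'=k_\theta(1+\Lambda^2)^2$,

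$$2^{-\theta}\big(W(X_0)+W(X_1)\big)\le W(X_{\rm row})+\tfrac1{20}W(X_{\rm col})+k'\big(W(X_{\rm col})-\mathbb E\,W(X_\omega)\big).$$

Transposing $X_0$ and $X_1$ gives the same inequality with row and column exchanged. Let

$$\bar W=\tfrac12\big(W(X_{\rm row})+W(X_{\rm col})\big),\qquad \Delta=\bar W-\mathbb E\,W(X_\omega)\ge0 .$$

Average the two inequalities and use $2^\theta\cdot\frac{21}{20}\le\frac32$ to obtain

$$W(X_0)+W(X_1)\le\tfrac32\bar W+2k'\Delta .$$

Choose an integer $1/\varepsilon\ge k'+2$. The left side of Lemma 4 is then at most

$$(1-\varepsilon)(\bar W-\Delta)+\tfrac34\varepsilon\bar W+\varepsilon k'\Delta\le(1-\varepsilon/4)\bar W.\qquad∎$$

## B Rounding

We prove Lemma 8. For $b\in\{0,1\}$ and $x\in\mathbb R$, put

$$N_b(x)=e^{-(x-b)^2/(2\sigma^2)},\qquad\rho_b=\frac{N_b}{N_0+N_1}.$$

Let $\nu$ be the probability distribution on $\mathbb R$ with density proportional to $(N_0+N_1)^\alpha$. For $z\in\{0,1\}^d$ and $x\in\mathbb R^d$, write $\rho_z(x)=\prod_i\rho_{z_i}(x_i)$, so that $\sum_z\rho_z=1$. The density of $\pi$ with respect to $\nu^{\otimes d}$ is proportional to the middle term of

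$$\sum_z\mu(z)^\gamma\rho_z(x)^\gamma\mathbf 1\{[x]=z\}\;\le\;\Big(\sum_z\mu(z)\rho_z(x)\Big)^\gamma\;\le\;\sum_z\mu(z)^\gamma\rho_z(x)^{\min(\gamma,1)} .\tag{13}$$

The right inequality is subadditivity when $\gamma\le1$, and Jensen's inequality when $\gamma\ge1$.

By the symmetry $x\mapsto1-x$, the outer terms of (13) integrate to $\beta_-^d\sum\mu^\gamma$ and $\beta_+^d\sum\mu^\gamma$, where

$$\beta_-=\int_{x<1/2}\rho_0^\gamma\,d\nu,\qquad\beta_+=\int\rho_0^{\min(\gamma,1)}\,d\nu .$$

The interval $[\frac14,\frac34]$ has $\nu$-mass $O(\sigma^{-1}e^{-\alpha/(32\sigma^2)})$. Outside it, the smaller of $\rho_0,\rho_1$ is at most $e^{-1/(4\sigma^2)}$. Hence $\beta_\pm=\frac12+O(e^{-c_2/\sigma^2})$ for a constant $c_2>0$. For small $c$, this gives $(\beta_-/\beta_+)^d\ge0.99$.

Let $\widetilde\pi$ be the normalization of the left term of (13), times $\nu^{\otimes d}$. Then $\pi\ge0.99\,\widetilde\pi$. Moreover $\widetilde\pi=\sum_z\mu_\gamma(z)Q_z$, where $Q_z\propto\rho_z^\gamma\,\mathbf 1\{[x]=z\}\,\nu^{\otimes d}$. ∎

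## C Resampling Details

**Error.** Let $w=\mu_\gamma/\mu$ on the support of $\mu$, so that $\mathbb E_\mu w=1$. For any $z$ with $w(z)\le C$, symmetry and Jensen's inequality give

$$\Pr[\text{output}=z]=\mu_\gamma(z)\,\mathbb E\,\frac{M}{w(z)+\sum_{j=2}^Mw(z^j)}\ge\mu_\gamma(z)\frac M{C+M}\ge\frac{20}{21}\mu_\gamma(z).$$

The error is therefore at most $1/100+1/21<0.06$.

**Product queries.** The probability of a prefix is one product query. So $d$ queries produce a sample $z$ together with $\mu(z)$.

**Score evaluations.** Given a prefix $z_1,\dots,z_{i-1}$ and a number $L>0$, evaluate the score at $t=0$ at the point

$$x_k=\tfrac12+(2z_k-1)L\sigma^2\quad(k<i),\qquad x_k=\tfrac12\quad(k\ge i).$$

The posterior in (2) is $\mu$ reweighted by a factor $e^{-L}$ for each disagreement with the prefix. Its $i$-th mean differs from $\mu(z_i=1\mid z_{<i})$ by at most $e^{-L}/\mu(z_{<i})$. Run Algorithm 1 with these means as the conditional probabilities, and with the resulting products as the likelihoods.

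In the exact algorithm, all $M$ draws satisfy $\mu(z^j)\ge2^{-d}/(100M)$, except with probability $1/100$. On such draws, the relative errors in all conditional probabilities and selection weights tend to zero as $L\to\infty$, uniformly in $\mu$. For $L$ large enough in terms of $d$, $M$ and $\Gamma$, the total error is at most $0.09$. The algorithm uses $dM=O(dC)$ score evaluations. ∎
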